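# Few-shot Diffusion Models Find the Target Subspace from a Random Start: Hidden Convexity and Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A few-shot diffusion model freezes its pre-trained latent network and adapts a linear encoder and decoder. The existing convergence guarantee for this procedure is local. It also needs ambient dimension $D=2$, latent dimension $d=1$, a two-mode Gaussian mixture, perfect pretraining and infinite target data. We remove all of these restrictions. After integration over the noise level, the denoising loss on orthonormal encoders is the restriction of a concave function, whichever latent law the frozen network has learned. We deduce that, for all $D>d$ and almost every set of $n\ge d$ target samples, Riemannian gradient descent from a random start reaches subspace error $\epsilon$ in $O(\log(D/\epsilon))$ steps. The constant depends on the latent problem but not on $D$, and neither limited data nor a wrong latent law leaves an error floor. For Gaussian mixtures with a small early stopping time, the rate is explicit. We also prove that time integration is needed: at a single noise level, a three-mode mixture traps gradient descent with probability $1-O(1/D)$.

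## 1 Introduction

Pre-trained diffusion models can be personalized with a handful of images and a short training run (Ruiz et al., 2023). Yang et al. (2024) model this by letting source and target share a latent law while lying on different subspaces. Fine-tuning then trains one matrix $V$ to match the target basis $A$.

Yang et al. (2026a, Theorem 6.4) gave the first convergence rate in this model: gradient descent (GD) decreases $\|VV^\top-AA^\top\|_F$ geometrically. Their theorem concerns $A=[a,a]^\top$ and $V=[v,v]^\top$, so $V$ spans the target subspace from the outset and only its length is learned. They leave general latent laws open, and they anticipate extra error terms from imperfect pretraining and finite data. This leads to the question of this paper:

*Can fine-tuning find an unknown subspace in a few steps, for a general latent law and without a warm start?*

The answer is yes, and the reason is that the weighted sum over noise levels has a convexity that the individual levels lack. Our results are as follows.

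- **Global convergence.** For every full-dimensional pre-trained latent law and a long enough diffusion horizon, GD on the empirical loss over orthonormal matrices finds the target subspace in $O(\log(D/\epsilon))$ steps from a random start (Theorem 5.4). The sample size $n\ge d$ and the factor $\log D$ cannot be improved. For Gaussian mixtures we also give explicit constants (Theorem 5.5).
- **The original setting.** For the single-time population loss and unconstrained GD used by Yang et al. (2026a), we make their convergence global in every dimension $D$. We also prove local linear convergence for general latent laws (Theorem 5.6).
- **Obstructions.** Global convergence for general latent laws fails at a single noise level. Even with time integration, a single run need not recover the orientation inside the subspace (Section 4).

## 2 Related Work

**Optimization of Score Matching.** Shah et al. (2023) learn two-component Gaussian mixtures from a random start. Zhang et al. (2025) treat an over-parameterized student of one Gaussian, and Tyurin (2026) studies the reverse Fisher divergence. Yang et al. (2026b) prove local convergence for separated latent mixtures with a known encoder. Bardone et al. (2026) analyze online training of a rank-one denoiser on full-dimensional data; their strong recovery result assumes that the loss is monotone in the overlap. Huang et al. (2026) first learn a representation and then a latent diffusion on it. These works do not cover a general frozen latent network with a trainable encoder.

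**Theory of Few-shot Adaptation.** The architecture comes from Chen et al. (2023). For Gaussian latents, Yang et al. (2024) find a closed-form minimizer, and Wang et al. (2024) identify training with PCA. Since $d$ generic noiseless samples span the subspace, identifiability is not the difficulty. The difficulty is to show that training through a nonlinear frozen network finds it. To our knowledge, Yang et al. (2026a) is the strongest earlier result on this.

**Tools.** The link between integrated score error and relative entropy is known (Lyu, 2009; Verdú, 2010; Song et al., 2021). Journée et al. (2010) study convex maximization over orthonormal matrices. Our genericity proofs follow the use of Sard's theorem by Spingarn and Rockafellar (1979) and the dimension count of Sontag (2002). GD avoids strict saddles almost surely (Lee et al., 2016), though possibly slowly (Du et al., 2017). To obtain a rate, we combine the thin-slab argument of Jin et al. (2017) with a Łojasiewicz length bound (Absil et al., 2005; Josz, 2023). Theorem 5.5 follows the pattern of the noisy power method (Hardt and Price, 2014).

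## 3 Preliminaries

The forward process is $x_t=m_tx_0+\sigma_t\xi$, where $m_t=e^{-t}$, $\sigma_t^2=1-m_t^2$ and $\xi$ is standard Gaussian. Fix $0<\delta<T<\infty$, and let $\mathrm{St}(D,d)=\{V\in\mathbb R^{D\times d}:V^\top V=I\}$.

### 3.1 The Few-shot Phase

**Assumption 3.1.** $D>d\ge1$, and the target samples are $x_i=Az_i$ for $i\le n$, with $A\in\mathrm{St}(D,d)$ and $\|z_i\|\le r$. Write $Z=[z_1,\dots,z_n]$.

**Assumption 3.2.** The frozen network $f:\mathbb R^d\times[\delta,T]\to\mathbb R^d$ is measurable, and $\|f(y,t)\|\le L_f(1+\|y\|)$.

The score model is $s_V(x,t)=(Vf(V^\top x,t)-x)/\sigma_t^2$. We minimize the empirical form of the objective in Yang et al. (2026a, Eq. 2):

$$
\mathcal L(V)=\frac1n\sum_{i=1}^n\int_\delta^T\sigma_t^{-4}\,\mathbb E\big\|Vf\big(V^\top(m_tx_i+\sigma_t\xi),t\big)-m_tx_i\big\|^2dt,\qquad V\in \mathrm{St}(D,d). \tag{1}
$$

To keep the columns orthonormal, we use Riemannian GD:

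$$
V_{k+1}=\mathcal T(V_k):=\operatorname{polar}\big(V_k-\eta\operatorname{grad}\mathcal L(V_k)\big),\qquad \operatorname{polar}(Y)=Y(Y^\top Y)^{-1/2}. \tag{2}
$$

Here $\operatorname{grad}$ is the Euclidean gradient projected onto the tangent space.

The *population loss* replaces the sample average by an expectation over $z\sim q_z$. The *single-time loss* is $\mathcal L_t(V)=\mathbb E_{q_t}\|s_V(\cdot,t)-\nabla\log q_t\|^2$, where $q_t$ is the noised law of $Az$. Up to a constant, it is the population integrand of (1) (Vincent, 2011).

For a probability law $p$ on $\mathbb R^d$, set

$$
\psi_t(y)=\log\int\exp\Big(\frac{m_t\langle y,z\rangle}{\sigma_t^2}-\frac{m_t^2\|z\|^2}{2\sigma_t^2}\Big)p(dz),\qquad f_p(y,t)=\sigma_t^2\nabla\psi_t(y).
$$

Then $f_p$ is the network that has learned $p$ exactly. Perfect pretraining means $f=f_{q_z}$.

**Notations.** We write $\operatorname{err}(V)=\|VV^\top-AA^\top\|_F$, and $\|\cdot\|$ is the Euclidean or operator norm. A law is *full-dimensional* if no affine hyperplane supports it. A *unit GMM of radius $R$* is a mixture $\sum_jw_j\mathcal N(\mu_j,I)$ with $\|\mu_j\|\le R$. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue.

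## 4 Two Obstructions to Global Convergence

We first determine what a global theorem can claim. Both examples have $d=1$, perfect pretraining, infinite data, a uniform $V_0$ and a sufficiently small step size.

**Proposition 4.1.** *For every $t>0$ there is a symmetric three-mode unit GMM for which every unit vector $V\perp A$ is a local minimizer of $\mathcal L_t$ on the sphere. Iteration (2) applied to $\mathcal L_t$ gives $A^\top V_k\to0$ with probability $1-O(1/D)$.*

**Proposition 4.2.** *Let $q_z$ be an asymmetric unit GMM with mean zero, and let $T$ be as in Lemma 5.1(b). With probability $1/2$, iteration (2) on the population loss converges to $-A$, which models the mirror image of the target.*

We therefore work with the time-integrated loss and keep the error measure $\operatorname{err}$ of Yang et al. (2026a).

## 5 Time Integration: Hidden Convexity and Global Convergence

Expand the square in (1) and use $V^\top\xi\sim\mathcal N(0,I_d)$. This gives

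$$
\mathcal L(V)=\text{const}-G(A^\top V),\qquad G(X)=\frac1n\sum_i\Phi(X^\top z_i), \tag{3}
$$

where, with $y_t=m_tu+\sigma_t\xi\in\mathbb R^d$,

$$
\Phi(u)=\int_\delta^T\sigma_t^{-4}\,\mathbb E\big[2m_t\langle u,f(y_t,t)\rangle-\|f(y_t,t)\|^2\big]dt .
$$

The function $\Phi$ does not depend on $D$ or $A$. It is real analytic, because by Assumption 3.2 the Gaussian integrals converge locally uniformly for complex $u$.

**Condition 1.** $\nabla^2\Phi(u)\succ0$ whenever $\|u\|\le r$.

The next lemma shows that pretraining supplies this condition. The network only has to approximate the score of *some* law, which may be far from the target latent law.

**Lemma 5.1 (Hidden Convexity).** *Let $p$ be full-dimensional, and let $\Phi_t(u)=\mathbb E\psi_t(m_tu+\sigma_t\xi)$.*

*(a) For $f=f_p$, we have $\Phi=\Phi_\delta-\Phi_T$, and Condition 1 holds for all $T\ge T_0(p,\delta,r)$.*

*(b) If $p$ is a unit GMM of radius $R$, it holds for every $r$ once $T>\delta+\frac14\log(1+\sigma_\delta^2R^2)$.*

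*(c) Suppose it holds for $f_p$, and let $p_t$ be the noised law of $p$. For each $L_f$ there is $\epsilon_0>0$ such that it holds for every $f$ satisfying Assumption 3.2 and $\int_\delta^T\sigma_t^{-4}\mathbb E_{p_t}\|f-f_p\|^2dt\le\epsilon_0$.*

Let $S(V)$ be the symmetric part of $X^\top\nabla G(X)$ at $X=A^\top V$. At a critical point with the correct subspace, $S$ is the curvature in the directions that leave that subspace.

**Lemma 5.2 (Wrong Subspaces).** *Assume Condition 1 and $\operatorname{rank}Z=d$. Every critical point of $\mathcal L$ is a strict saddle or satisfies $\operatorname{err}(V)=0$ and $S(V)\succeq0$.*

A linear rate needs more than $S\succeq0$, and generic samples provide it. Let $H$ be the group of $Q\in O(d)$ with $\Phi(Qu)=\Phi(u)$ for all $u$.

**Lemma 5.3 (Generic Samples).** *Assume Condition 1 and $n\ge d$. There is a Lebesgue-null set $\mathcal Z\subset\mathbb R^{d\times n}$, determined by $\Phi$ and $n$, with the following property. For $Z\notin\mathcal Z$, every critical point $V$ that is not a strict saddle satisfies:*

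*(a) $\operatorname{err}(V)=0$ and $S(V)\succ0$;*

*(b) if $n\ge d^2$, the kernel of the Hessian at $V$ is the tangent space of the orbit $VH$.*

In particular, $Z\notin\mathcal Z$ almost surely if the samples are drawn from a density, independently of each other and of $f$.

**Theorem 5.4 (Main Theorem).** *Suppose that Assumptions 3.1 and 3.2 and Condition 1 hold, $n\ge d$ and $Z\notin\mathcal Z$. There is $\eta_0=\eta_0(\Phi,Z)>0$, and for each $\eta\in(0,\eta_0]$ a constant $C=C(\Phi,Z,\eta)$, such that the following holds for every $D>d$, every $A$ and every $\rho\in(0,1)$. Run (2) from a uniformly random $V_0\in\mathrm{St}(D,d)$.*

*(a) Almost surely, $V_k$ converges and $\limsup_k\operatorname{err}(V_k)^{1/k}\le e^{-1/C}$.*

*(b) With probability at least $1-\rho$, for all $k\ge0$,*

$$
\min_{j\le k}\|V_jV_j^\top-AA^\top\|_F\le\frac{CD}{\rho}\,e^{-k/C}.
$$

*(c) If $n\ge d^2$, then (b) holds with the last iterate $V_k$ in place of the best one.*

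By rotation invariance, one may instead fix $V_0$ to be the source encoder and draw $A$ uniformly.

*Remark (Sharpness).* Fewer than $d$ samples do not determine the subspace. If $f$ is odd in $y$, then $\nabla G(0)=0$, and the recursion (4) below gives $\|A^\top V_{k+1}\|_F\le(1+O(\eta))\|A^\top V_k\|_F$. Since $\mathbb E\|A^\top V_0\|_F^2=d^2/D$, GD with a fixed step size needs $\Omega(\log D)$ steps.

The constant $C$ comes from compactness. For Gaussian mixtures we can give numbers.

**Theorem 5.5 (Explicit Rate).** *Let $f=f_p$ for a unit GMM $p$ of radius $R$. Let $\Sigma=ZZ^\top/n$, or $\Sigma=\mathbb Ezz^\top$ for the population loss. Suppose its extreme eigenvalues satisfy $0<\lambda_-\le\lambda_+<\infty$. Put*

$$
\kappa=\frac{\lambda_+}{\lambda_-},\qquad \omega=\frac{m_\delta^4}{\sigma_\delta^2}-\frac{m_T^4}{\sigma_T^2},\qquad \eta=\frac1{8\omega\lambda_+}.
$$

*If $s_0:=\sigma_{\min}(A^\top V_0)>8R\sqrt{\lambda_+}/(\omega\lambda_-)$, then iteration (2) satisfies*

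$$
\operatorname{err}(V_k)\le\frac{\sqrt{2d}}{s_0}\Big(1+\frac1{16\kappa}\Big)^{-k/2}.
$$

As $\delta\to0$ we have $\omega\sim1/(2\delta)$, while a uniform start has $s_0$ of order at least $(dD)^{-1/2}$ with high constant probability (Edelman, 1988). So for $\delta\ll\lambda_-/(R\sqrt{\lambda_+dD})$, a random start needs $O(\kappa\log(D/\epsilon))$ steps. There is no condition on the number, weights or separation of the modes.

Finally, we return to the loss and the algorithm of Yang et al. (2026a, Theorem 6.4).

**Theorem 5.6 (Single Noise Level).** *Let $q_z$ be full-dimensional with all moments finite, and let $f=f_{q_z}$. Fix $t>0$ and $R_0>0$, and run $V_{k+1}=V_k-\eta\nabla\mathcal L_t(V_k)$ on $\mathbb R^{D\times d}$. There is $\eta_0>0$, and for each $\eta\in(0,\eta_0]$ a constant $C$, both independent of $D$ and $A$, such that:*

*(a) If $\|V_0-A\|_F\le1/C$, then $\|V_k-V_\infty\|_F\le Ce^{-k/C}$ for some $V_\infty$ with $\mathcal L_t(V_\infty)=0$.*

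*(b) If $d=1$ and $q_z=\frac12\mathcal N(-\mu^*,1)+\frac12\mathcal N(\mu^*,1)$, then every $V_0$ with $\|V_0\|\le R_0$ and $A^\top V_0\ne0$ satisfies*

$$
\|V_k-\operatorname{sign}(A^\top V_0)A\|\le\frac{C\,e^{-k/C}}{|A^\top V_0|}.
$$

With $A$ normalized as in their Assumption 3.1, the earlier theorem treats the case of (b) in which $D=2$ and $V_0$ lies in certain intervals on the line through $A$. In that case it also specifies the step size and the rate.

### 5.1 Discussion

**The Role of Pretraining.** Yang et al. (2026a, Lemma 5.3) show that a wrong mixture mean makes the unconstrained gradient at $V=A$ nonzero. By symmetry that gradient is parallel to $A$, so it affects only the length of $V$. Under the orthonormality constraint, the subspace is recovered exactly. The distribution generated inside the subspace still depends on the quality of pretraining.

**Orientation Inside the Subspace.** Restarts overcome the obstruction of Proposition 4.2, and their number does not grow with $D$.

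**Corollary 5.7.** *In the setting of Theorem 5.4(c), run $k$ steps. Draw independent uniform $Q_1,\dots,Q_N\in O(d)$, run $k$ more steps from each $V_kQ_j$, and keep the result $\widehat V$ of least loss. There is $C'=C'(\Phi,Z,\eta)$ such that, for $\epsilon\in(0,1)$, $k\ge C'\log(D/(\rho\epsilon))$ and $N\ge C'\log(2/\rho)$, we have $\mathcal L(\widehat V)\le\min\mathcal L+\epsilon$ with probability at least $1-\rho$.*

## 6 Conclusion

Integrating over noise levels turns the score of any full-dimensional latent law into a convex potential. As a result, few-shot fine-tuning recovers the target subspace from $d$ generic samples and a random start, in a number of steps logarithmic in the ambient dimension and the accuracy.

**Future Work and Limitation.** The constants in Theorems 5.4 and 5.6 and Corollary 5.7 are not explicit, and we do not claim that they are polynomial in $d$. As in Yang et al. (2026a), the data lie exactly on one subspace and gradients average exactly over the diffusion noise. Stochastic gradients, noisy data and unions of subspaces are not covered.

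# Appendix

## A Gradient, Hessian and Standard Facts

The following formulas hold for any smooth loss of the form $\text{const}-G(A^\top V)$ on $\mathrm{St}(D,d)$. Put $X=A^\top V$, $W=V-AX$ and $B=\nabla G(X)$. Then

$$
\operatorname{err}(V)^2=2d-2\|X\|_F^2=2\|W\|_F^2,\qquad \Xi:=-\operatorname{grad}\mathcal L(V)=AB-VS .
$$

Since $V^\top\Xi$ is skew, one step of (2) is

$$
X^+=\big(X+\eta(B-XS)\big)M,\qquad W^+=W(I-\eta S)M,\qquad M=(I+\eta^2\Xi^\top\Xi)^{-1/2}. \tag{4}
$$

Here $\|M\|\le1$ and $\Xi^\top\Xi=B^\top B-B^\top XS-SX^\top B+S^2$. Hence **$X^+$ is a function of $X$ alone, and this function does not depend on $D$.**

For a tangent vector $\Delta$, we have $\operatorname{polar}(V+s\Delta)=V+s\Delta-\frac{s^2}2V\Delta^\top\Delta+O(s^3)$. So at a critical point

$$
\operatorname{Hess}\mathcal L[\Delta,\Delta]=\operatorname{tr}(\Delta S\Delta^\top)-\nabla^2G(X)[A^\top\Delta,A^\top\Delta], \tag{5}
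$$

and $d\mathcal T=I-\eta\operatorname{Hess}\mathcal L$.

Besides Sard's theorem and parametric transversality, we use three published facts.

- **(F1)** A real-analytic set is a countable union of smooth submanifolds (Bierstone and Milman, 1988, §2).
- **(F2)** Near a critical point $V_*$ of an analytic function, $|\mathcal L-\mathcal L(V_*)|\le C\|\operatorname{grad}\mathcal L\|^{\nu}$ for some $\nu\in(1,2]$. This is Łojasiewicz's inequality (ibid., §6).
- **(F3)** If $D\ge2d$ and $V_0$ is uniform, then $A^\top V_0$ has density proportional to $\det(I-X^\top X)^{(D-2d-1)/2}$ on $\{\|X\|<1\}$ (Eaton, 1989, Chapter 7).

We also need a standard local estimate.

**Lemma A.1.** *Let $\mathcal M$ be a compact submanifold of critical points of a smooth loss. Suppose that on $\mathcal M$ the Hessian is positive semidefinite with kernel $T\mathcal M$, and $\eta\|\operatorname{Hess}\|\le1$. Then for some $\theta<1$, the GD map satisfies $\operatorname{dist}(\mathcal TV,\mathcal M)\le\theta\operatorname{dist}(V,\mathcal M)$ in a tube around $\mathcal M$. From this tube, GD converges geometrically to a point of $\mathcal M$.*

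**Proof.** Write $V=\exp_{V_*}\Delta$, where $V_*\in\mathcal M$ is the nearest point and $\Delta$ is normal to $\mathcal M$. By compactness, the Hessian is at least some $c>0$ on normal vectors. Taylor's formula gives $\operatorname{dist}(\mathcal TV,V_*)\le(1-\eta c)\|\Delta\|+O(\|\Delta\|^2)$. Each step has length $O(\operatorname{dist}(V,\mathcal M))$, so the step lengths decay geometrically. ∎

## B The Proof for the Obstructions

For $d=1$, (4) reads $X^+=M\,\big(X+\eta(1-X^2)G'(X)\big)$ with $0<M\le1$.

**Proof of Proposition 4.1.** Drop the index $t$. Give the modes $0,\mu,-\mu$ the weights $1-\pi,\pi/2,\pi/2$. Put $a=m\mu$, and choose $\pi\in(0,1)$ so that $w:=\frac{\pi}{1-\pi}e^{-a^2/2}$ equals $e^{-a\sigma}$. Then

$$
h(y):=\psi'(y)=\frac{m^2}{\sigma^2}y+a\,\frac{w\sinh(ay)}{1+w\cosh(ay)} .
$$

On the sphere, $\mathcal L_t=\text{const}+\mathbb E\,g(mXz)$, where

$$
g(u)=\mathbb E\big[h(u+\sigma\xi)^2-2\sigma^{-2}u\,h(u+\sigma\xi)\big].
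$$

The function $g$ is even, and Gaussian integration by parts gives

$$
g''(0)=\sigma^{-2}\mathbb E[(\xi^2-1)h(\sigma\xi)^2]-4\sigma^{-3}\mathbb E[\xi h(\sigma\xi)].
$$

As $a\to\infty$, $h(\sigma\xi)/a\to\operatorname{sign}(\xi)\mathbf 1_{|\xi|>1}$ almost surely, and it is dominated by $C(1+|\xi|)$. Hence $g''(0)/a^2\to\sigma^{-2}\mathbb E[(\xi^2-1)\mathbf 1_{|\xi|>1}]>0$.

Fix a large $a$. Then $G'(0)=0$ and $G''(0)<0$. So $X=0$ is a local minimum of the loss, and for small $\eta$ it attracts an interval $|X|\le c$ that does not depend on $D$. Finally, $\mathbb P(|X_0|>c)\le1/(c^2D)$. ∎

**Proof of Proposition 4.2.** By Lemma 5.1(b), $G(X)=\mathbb E\Phi(Xz)$ is strictly convex. Also $G'(0)=\Phi'(0)\mathbb Ez=0$, so $S=XG'(X)>0$ for $X\ne0$. Take $\eta$ with $\eta S<1$. By (4), the sign of $X_k$ is preserved and $|X_k|/\|W_k\|$ increases. Thus $X_k$ converges to a nonzero fixed point, which must be $\operatorname{sign}X_0$. This sign is negative with probability $1/2$. ∎

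## C The Proof for the Landscape

**Proof of Lemma 5.1.** *Regularity.* The posterior of $z$ given $y$ is proportional to $e^{-\|y-m_tz\|^2/2\sigma_t^2}p(dz)$. The posterior mean of $e^{\|y-m_tz\|^2/2\sigma_t^2}$ is the reciprocal of the normalizing constant. Restricting $p$ to a ball of positive mass bounds this by $e^{C(1+\|y\|^2)}$. Markov's inequality then gives $\mathbb E[\|z\|^j\mid y]\le C_j(1+\|y\|)^j$, uniformly on $[\delta,T]$.

So $f_p=m_t\mathbb E[z\mid y]$ satisfies Assumption 3.2, and all derivatives of $\psi_t$ grow polynomially. This justifies the differentiations and integrations by parts below.

*(a)* The density of $p_t$ is $(2\pi\sigma_t^2)^{-d/2}\exp(\psi_t(y)-\|y\|^2/2\sigma_t^2)$. For $\gamma_t=\mathcal N(m_tu,\sigma_t^2I)$, it follows that

$$
\mathrm{KL}(\gamma_t\|p_t)=\frac{m_t^2\|u\|^2}{2\sigma_t^2}-\Phi_t(u),\qquad \nabla\log\frac{p_t}{\gamma_t}=\frac{f_p-m_tu}{\sigma_t^2}.
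$$

Both densities solve $\partial_tq=\operatorname{div}(yq)+\Delta q$. Integration by parts gives de Bruijn's identity

$$
\tfrac d{dt}\mathrm{KL}(\gamma_t\|p_t)=-\mathbb E_{\gamma_t}\|\nabla\log(p_t/\gamma_t)\|^2 .
$$

Since $\frac d{dt}\frac{m_t^2}{2\sigma_t^2}=-\frac{m_t^2}{\sigma_t^4}$, this becomes

$$
-\partial_t\Phi_t(u)=\sigma_t^{-4}\,\mathbb E_{\gamma_t}\big[2m_t\langle u,f_p\rangle-\|f_p\|^2\big].
$$

Integrating gives $\Phi=\Phi_\delta-\Phi_T$.

The posterior is equivalent to $p$, so $\nabla^2\psi_t=m_t^2\sigma_t^{-4}\operatorname{Cov}(z\mid y)\succ0$. Hence $\nabla^2\Phi_\delta\succeq cI$ on $\{\|u\|\le r\}$ for some $c>0$. On the other hand, $-C(1+\|y\|)\le\psi_T(y)\le\|y\|^2/2\sigma_\delta^2$ uniformly in $T\ge\delta$. Therefore

$$
\nabla^2\Phi_T(u)=m_T^2\sigma_T^{-2}\,\mathbb E[(\xi\xi^\top-I)\psi_T(m_Tu+\sigma_T\xi)]=O(e^{-2T})
$$

uniformly on that ball, which proves (a).

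*(b)* For a unit GMM, let $\mu$ be the random component mean. Then

$$
\nabla\psi_t(y)=\frac{m_t^2}{\sigma_t^2}y+m_t\mathbb E[\mu\mid y],\qquad \nabla^2\psi_t(y)=\frac{m_t^2}{\sigma_t^2}I+m_t^2\operatorname{Cov}(\mu\mid y). \tag{6}
$$

As $0\preceq\operatorname{Cov}(\mu\mid y)\preceq R^2I$ and $\sigma_T\ge\sigma_\delta$, we get $\nabla^2\Phi\succeq\sigma_\delta^{-2}\big(m_\delta^4-m_T^4(1+\sigma_\delta^2R^2)\big)I\succ0$.

*(c)* Otherwise there are networks $f_j$ that violate Condition 1 and whose errors tend to zero. A subsequence converges to $f_p$ almost everywhere. Write $\Phi$ as an integral in $(y,t)$ against the Gaussian density, so that derivatives in $u$ do not act on $f_j$. The common growth bound and dominated convergence show that the Hessians converge uniformly on $\{\|u\|\le r\}$. This is a contradiction. ∎

**Proof of Lemma 5.2.** For $\|X\|\le1$ and $E\ne0$, Condition 1 and $\operatorname{rank}Z=d$ give

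$$
\nabla^2G(X)[E,E]=\frac1n\sum_i\nabla^2\Phi(X^\top z_i)[E^\top z_i,E^\top z_i]>0 .
$$

At a critical point $AB=VS$, and so $WS=0$.

Suppose $W\ne0$. A unit vector $v$ in the row space of $W$ satisfies $Sv=0$. The ranges of $V$ and $A$ differ and have equal dimension, so some $b$ has $V^\top b=0$ and $A^\top b\ne0$. The direction $\Delta=bv^\top$ is tangent, and (5) is negative for it.

Suppose $W=0$. Take a unit $b$ with $A^\top b=0$. For $\Delta=bv^\top$, (5) equals $v^\top Sv$. So $V$ is a strict saddle unless $S\succeq0$. ∎

**Proof of Lemma 5.3(a).** For $Y=[y_1,\dots,y_n]$, let $F(Y)=\frac1n\sum_i\Phi(y_i)$ and $\Gamma(Y)=Y\nabla F(Y)^\top$. By (F1), the set

$$
\mathcal B=\{(Y,v):\ \Gamma(Y)=\Gamma(Y)^\top,\ \Gamma(Y)v=0,\ \|v\|=1\}
$$

is a countable union of manifolds $\mathcal B_j$. Put into $\mathcal Z$ the matrices of rank less than $d$ and the critical values of all the maps

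$$
O(d)\times\mathcal B_j\to\mathbb R^{d\times n},\qquad (X,Y,v)\mapsto XY .
$$

This is a null set by Sard's theorem.

Let $Z\notin\mathcal Z$, and let $V$ be critical but not a strict saddle. By Lemma 5.2, $V=AX$ with $X\in O(d)$, and $S\succeq0$. For $Y=X^\top Z$ we have $\Gamma(Y)=X^\top B=S$. Suppose that $Sv=0$ for a unit vector $v$, and put $P=vv^\top$. Then $(Y,v)\in\mathcal B_j$ for some $j$.

Because $Z=XY$ is a regular value, the direction $XPY$ lies in the image of the differential. So $\mathcal B_j$ has a tangent vector $(\dot Y,\dot v)$ with $\dot Y=(P+\Omega)Y$ for some skew $\Omega$. Write $\mathcal H[K,K']=\nabla^2F(Y)[KY,K'Y]$. Along this tangent vector, for every matrix $K$,

$$
\operatorname{tr}(K\dot\Gamma)=\operatorname{tr}\big(K(P+\Omega)S\big)+\mathcal H[K,P+\Omega].
$$

Differentiating the equations of $\mathcal B$ shows that $\dot\Gamma$ is symmetric and $v^\top\dot\Gamma v=0$. So the left side vanishes for $K=P$ and for $K=\Omega$. Using $PS=SP=0$, we obtain

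$$
\mathcal H[P,\Omega]=-\mathcal H[P,P],\qquad \operatorname{tr}(\Omega^2S)+\mathcal H[\Omega,\Omega]=-\mathcal H[\Omega,P].
$$

Consequently

$$
\frac{d^2}{ds^2}\Big|_{s=0}F(e^{s\Omega}Y)=\operatorname{tr}(\Omega^2S)+\mathcal H[\Omega,\Omega]=\mathcal H[P,P]>0,
$$

where positivity follows from Condition 1 and $PY\ne0$. But $\mathcal L(Ve^{-s\Omega})=\text{const}-F(e^{s\Omega}Y)$, so $V$ is a strict saddle. This contradiction proves $S\succ0$. ∎

**Proof of Lemma 5.3(b).** For skew $\Omega$, let $\chi_\Omega(y)=\langle\nabla\Phi(y),\Omega y\rangle$. The Lie algebra of $H$ is $\mathfrak h=\{\Omega:\chi_\Omega\equiv0\}$. Let $\mathfrak m$ be its orthogonal complement among skew matrices. For nonzero $\Omega\in\mathfrak m$, the analytic function $\chi_\Omega$ is nonconstant, since $\chi_\Omega(0)=0$.

Consider the triples $(X,\Omega,Z)$ with $X\in O(d)$, $\Omega$ a unit vector of $\mathfrak m$, and $\nabla\chi_\Omega(X^\top z_i)=0$ for all $i$. At such a triple, analyticity gives for each $i$ a multi-index $\alpha_i$ with

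$$
\partial^{\alpha_i}\chi_\Omega(X^\top z_i)=0,\qquad \nabla\partial^{\alpha_i}\chi_\Omega(X^\top z_i)\ne0 .
$$

These $n$ equations have independent differentials, because they involve different columns $z_i$. So the triples lie in countably many manifolds of dimension at most $d(d-1)-1+nd-n<nd$. Their projection to $Z$ is therefore null. It is also closed, since $(X,\Omega)$ ranges over a compact set. Add it to $\mathcal Z$.

For $Z$ outside this closed set, the map

$$
\Theta(X,Z)=\Big(\Omega\mapsto\sum_i\chi_\Omega(X^\top z_i)\Big)\in\mathfrak m^*
$$

has a surjective derivative in $Z$. By parametric transversality, $0$ is a regular value of $\Theta(\cdot,Z)$ for almost every $Z$. Add the exceptions to $\mathcal Z$. Since $\Theta(X,Z)(\Omega)=-n\frac d{ds}\big|_0G(Xe^{s\Omega})$, the Hessian of $G|_{O(d)}$ has rank at least $\dim\mathfrak m$ at every critical point.

Now let $V=AX$ be as in (a), and write a tangent vector as $\Delta=V\Omega+\Delta_\perp$ with $A^\top\Delta_\perp=0$. Formula (5) splits into the Hessian of $-G|_{O(d)}$ and the positive definite form $\operatorname{tr}(\Delta_\perp S\Delta_\perp^\top)$. Its kernel thus has dimension at most $\dim\mathfrak h$. The orbit $VH$ has this dimension and consists of critical points, so its tangent space is the kernel. ∎

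## D The Proof for Global Convergence

**Proof of Theorem 5.4.** Steps 1–3 treat the finitely many dimensions $d<D\le2d$. Choose $\eta_0$ so that, for $\eta\le\eta_0$, the map $\mathcal T$ is a diffeomorphism, $\eta\|S\|\le1$, $\eta\|\operatorname{Hess}\mathcal L\|\le1$, and

$$
\tfrac\eta2\|\Xi\|_F^2\le\mathcal L(V)-\mathcal L(\mathcal TV)\le2\eta\|\Xi\|_F^2,\qquad \|\mathcal TV-V\|_F\le2\eta\|\Xi\|_F. \tag{7}
$$

This is possible by compactness and Taylor's formula, since $\mathcal T$ tends to the identity in $C^1$ as $\eta\to0$.

**Step 1: all orbits have uniformly bounded length.** By (F2) and compactness, the set $\mathcal C$ of critical values is finite, and $\operatorname{dist}(\mathcal L(V),\mathcal C)\le C\|\Xi\|_F^\nu$ holds everywhere for a single $\nu\in(1,2]$.

Put $g_k=\|\Xi(V_k)\|_F$. By (7), $\operatorname{dist}(u,\mathcal C)\le C'g_k^\nu$ for all $u\in[\mathcal L(V_{k+1}),\mathcal L(V_k)]$. This interval has length at least $\eta g_k^2/2$, so

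$$
g_k\le C''\int_{\mathcal L(V_{k+1})}^{\mathcal L(V_k)}\operatorname{dist}(u,\mathcal C)^{-1/\nu}du .
$$

The integrand is integrable over the range of $\mathcal L$. Summing over $k$ gives $\sum_k\|V_{k+1}-V_k\|_F\le\ell$, with $\ell$ independent of $V_0$.

**Step 2: two kinds of neighborhood.** Call an open set $U$ *contracting* if $\operatorname{err}(\mathcal TV)\le\theta\operatorname{err}(V)$ on $U$ for some $\theta<1$. Call it *transient* if, for some $C,c>0$ and all $k$,

$$
\operatorname{vol}\{V:\ V,\mathcal TV,\dots,\mathcal T^kV\in U\}\le Ce^{-ck}.
$$

Every point has a neighborhood of one of these kinds. There are three cases.

*A noncritical point.* Take a neighborhood on which $\|\Xi\|_F$ is bounded below. By (7), orbits stay there for a bounded time, so it is transient.

*A strict saddle.* In normal coordinates, split $x=(x_u,x_c)$ along the negative and nonnegative eigenspaces of the Hessian. The linearization of $\mathcal T$ expands $x_u$ by at least $1+\gamma$ for some $\gamma>0$, and it does not expand $x_c$. On a small ball $U$, the remainder is $\gamma/4$-Lipschitz. If the difference $\Delta$ of two points of $U$ satisfies $\|\Delta_c\|\le\|\Delta_u\|$, then the difference of their images satisfies

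$$
\|\Delta_u^+\|\ge(1+\gamma/2)\|\Delta_u\|\ge\|\Delta_c^+\|.
$$

Hence two points with equal $x_c$ whose orbits stay in $U$ for $k$ steps are within $\operatorname{diam}(U)(1+\gamma/2)^{-k}$ of each other. By Fubini's theorem, $U$ is transient.

*Any other critical point $V$.* By Lemma 5.3(a), $S\succeq cI$ near $V$ for some $c>0$. There (4) gives $\|W^+\|_F\le(1-\eta c)\|W\|_F$, so this neighborhood is contracting. If $n\ge d^2$, we take instead a thin tube around $VH$. It is contracting for the same reason, and it is forward invariant by Lemmas 5.3(b) and A.1.

**Step 3: a long stay in one neighborhood.** Take a finite subcover and a common $\theta$. Choose $\varrho>0$ such that every open ball of radius $\varrho$ lies in a member of the cover.

Cut each orbit into segments, starting a new one at the first iterate at distance at least $\varrho$ from the start of the current one. Each segment lies in one member of the cover. By Step 1 there are fewer than $J:=\lfloor\ell/\varrho\rfloor+1$ cuts, so the last segment is infinite.

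The points whose orbits stay forever in a transient set form a null set, and so do their preimages under the iterates of $\mathcal T$. Almost surely, then, the last segment lies in a contracting set. With Step 1, this proves (a) for $D\le2d$.

For integers $\Lambda,b\ge1$, define

$$
K_0=0,\qquad K_{j+1}=K_j+b(K_j+\Lambda).
$$

Let $E_j$ be the event that $V_{K_j},\dots,V_{K_{j+1}}$ all lie in a single transient member. The law of $V_k$ has density at most $e^{C_1k}$ with respect to the uniform law, where $e^{C_1}$ bounds the Jacobian of $\mathcal T^{-1}$. Hence

$$
\mathbb P(E_j)\le C_2\,e^{C_1K_j-c_2b(K_j+\Lambda)} .
$$

Fix $b$ so large that $\mathbb P(E_j)\le e^{-\Lambda}/J$ and $\sqrt{2d}\,\theta^{b\Lambda}\le e^{-\Lambda}$ for all $j$ and $\Lambda$.

One of the $J$ windows $[K_j,K_{j+1}]$, $0\le j<J$, contains no cut, so its iterates lie in one member of the cover. Outside $\bigcup_{j<J}E_j$, that member is contracting. The error at the end of the window is then at most $e^{-\Lambda}$. With $C_3=(1+b)^J$ we have $K_J\le C_3\Lambda$, and so

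$$
\mathbb P\Big(\min_{k\le C_3\Lambda}\operatorname{err}(V_k)>e^{-\Lambda}\Big)\le e^{-\Lambda}. \tag{8}
$$

If $n\ge d^2$, the contracting members are forward invariant. Then (8) also holds with $\sup_{k\ge C_3\Lambda}$ in place of the minimum.

**Step 4: arbitrary $D$.** Let $D>2d$. By (4), the errors and the gradient norms are functions of $X_0$ that do not depend on $D$. By (F3), the law of $X_0$ has density $w/\mathbb E_{2d}[w]$ relative to its law in dimension $2d$, where

$$
w(X)=\det(I-X^\top X)^{(D-2d)/2}\le1 .
$$

On $\{\|X\|\le D^{-1/2}\}$ we have $w\ge(1-1/D)^{dD/2}\ge2^{-d}$. In dimension $2d$, this set has probability at least $c_dD^{-d^2/2}$. So the relative density is at most $C_dD^{d^2/2}$, where we take $C_d\ge1$. This transfers (a) to dimension $D$, and it multiplies the right side of (8) by at most that factor.

Take a union bound over all integers $\Lambda\ge\Lambda_0:=\lceil\log(2C_dD^{d^2/2}/\rho)\rceil$. With probability at least $1-\rho$,

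$$
\min_{j\le k}\operatorname{err}(V_j)\le e^{1-k/C_3}\qquad\text{for all }k\ge C_3\Lambda_0 .
$$

For $k<C_3\Lambda_0=O(\log(D/\rho))$, the claimed bound exceeds $\sqrt{2d}$ once $C$ is large, so it holds trivially. This proves (b). The supremum form of (8) gives (c) in the same way. ∎

**Proof of Corollary 5.7.** By Lemma 5.2, $AX_*$ is a global minimizer whenever $X_*$ maximizes $G$ on $O(d)$. By Lemmas 5.3 and A.1, the excess loss decays geometrically from every start within some distance $2\varrho_1$ of $AX_*$. Since $\|V-AX_*\|_F^2=2d-2\langle X,X_*\rangle$ depends only on $X$, (4) lets us choose $\varrho_1$ and the rate independently of $D$.

By Theorem 5.4(c), $\operatorname{err}(V_k)\le\varrho_1$ with probability at least $1-\rho/2$. Let $O$ be an orthogonal polar factor of $X_k$, and let $s_i$ be the singular values of $X_k$. Then

$$
\|V_k-AO\|_F^2=2\sum_i(1-s_i)\le\operatorname{err}(V_k)^2 .
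$$

Given $V_k$, the matrices $OQ_j$ are independent and uniform. Each lies within $\varrho_1$ of $X_*$ with a probability $c>0$ that does not depend on $D$. All restarts fail with probability at most $(1-c)^N\le\rho/2$. ∎

## E The Proof for the Explicit Rate

**Proof of Theorem 5.5.** By (6) and $\Phi=\Phi_\delta-\Phi_T$, we have $\|\nabla\Phi(u)-\omega u\|\le2R$. By Cauchy–Schwarz,

$$
B=\omega\Sigma X+E,\qquad \|E\|\le2R\sqrt{\lambda_+}.
$$

Suppose that $\sigma_{\min}(X)\ge s_0$. For $v\ne0$, put $x=Xv$, $y=\omega\Sigma x$ and $v'=(I-\eta S)v$. The hypothesis on $s_0$ gives

$$
\|E\|\|v\|\le\tfrac14\omega\lambda_-\|x\|\le\tfrac14\|y\| .
$$

Hence $\|Bv\|\le\frac54\|y\|$ and $\|Sv\|\le\frac54\|y\|$. The choice of $\eta$ gives $\eta\|y\|^2\le\frac18\langle x,y\rangle$. Therefore

$$
\langle Xv',Bv\rangle\ge\langle x,y\rangle-\tfrac14\omega\lambda_-\|x\|^2-\tfrac{25}{16}\eta\|y\|^2\ge\big(\tfrac34-\tfrac{25}{128}\big)\langle x,y\rangle\ge\tfrac12\omega\lambda_-\|x\|^2 .
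$$

Also $\|Xv'\|\le\frac{37}{32}\|x\|\le\sqrt2\|x\|$. It follows that

$$
\|Xv'+\eta Bv\|^2\ge\|Xv'\|^2+\frac{\|x\|^2}{8\kappa}\ge\Big(1+\frac1{16\kappa}\Big)\|Xv'\|^2 .
$$

The quantity $\tau(V)=\max_{v\ne0}\|Wv\|/\|Xv\|$ depends only on the column space of $V$, and

$$
(V+\eta\Xi)v=A(Xv'+\eta Bv)+Wv' .
$$

So $\tau(\mathcal TV)\le(1+\frac1{16\kappa})^{-1/2}\tau(V)$. Since $\sigma_{\min}(X)=(1+\tau^2)^{-1/2}$, the assumption $\sigma_{\min}(X)\ge s_0$ persists. Finally, $\operatorname{err}\le\sqrt{2d}\,\tau$ and $\tau(V_0)\le1/s_0$. ∎

## F The Proof for a Single Noise Level

**Proof of Theorem 5.6.** Drop the index $t$ on $m$, $\sigma$ and $\psi$. The loss is

$$
\mathcal L_t(V)=\mathbb E_{q_t}\big\|\nabla_x[\psi(V^\top x)-\psi(A^\top x)]\big\|^2 .
$$

It is smooth by the growth bounds of Appendix C. It is invariant under the orthogonal maps of $\mathbb R^D$ that fix the columns of $A$, so the iterates stay in the span of the columns of $A$ and $V_0$. On that span it is the same loss in dimension at most $2d$. The constants can therefore be chosen independently of $D$.

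*(a)* Let $\mathcal G=\{Q\in GL_d:\psi(Q^\top y)=\psi(y)\text{ for all }y\}$. This closed group preserves the positive definite form $\nabla^2\psi(0)$, so it is a compact Lie group. We have $\mathcal L_t(VQ)=\mathcal L_t(V)$ for $Q\in\mathcal G$, and so $\mathcal L_t=0$ on $A\mathcal G$.

The Hessian at $A$ in the direction $\Delta$ is

$$
2\,\mathbb E_{q_t}\big\|\nabla_x\langle\nabla\psi(A^\top x),\Delta^\top x\rangle\big\|^2 .
$$

The law $q_t$ has full support, and the inner product vanishes at $x=0$. So this expression is zero exactly when the inner product vanishes identically.

Write $\Delta=AE+\Delta_\perp$ and $x=Ay+x_\perp$, with $\Delta_\perp$ and $x_\perp$ orthogonal to $A$. The condition becomes

$$
\langle\nabla\psi(y),\Delta_\perp^\top x_\perp\rangle\equiv0\qquad\text{and}\qquad\langle\nabla\psi(y),E^\top y\rangle\equiv0 .
$$

The first identity forces $\Delta_\perp=0$, because $\nabla\psi$ has open range. The second says that $E$ lies in the Lie algebra of $\mathcal G$. So the kernel is the tangent space of $A\mathcal G$ at $A$. By invariance the same holds along $A\mathcal G$, and Lemma A.1 applies.

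*(b)* Put $\mu=m|\mu^*|$, $c_0=m^2/\sigma^2$ and $h(y)=\psi'(y)=c_0y+\mu\tanh(\mu y)$. Write $V=\alpha A+\beta b$ for a fixed unit vector $b\perp A$. Let $U\sim\frac12\mathcal N(-\mu,1)+\frac12\mathcal N(\mu,1)$, and let $Y=\alpha U+\beta\sigma\xi$ with $\xi$ independent of $U$. The loss is

$$
l(\alpha,\beta)=\|V\|^2\,\mathbb Eh(Y)^2-2\alpha\,\mathbb E[h(Y)h(U)]+\mathbb Eh(U)^2 .
$$

It is even in each variable, so $P_1=\partial_\alpha l/\alpha$ and $P_2=\partial_\beta l/\beta$ extend continuously to the axes. It is coercive, because $\mathbb Eh(Y)^2\ge c_0^2\sigma^2\|V\|^2$. GD reads

$$
\alpha^+=\alpha(1-\eta P_1),\qquad \beta^+=\beta(1-\eta P_2).
$$

*The transverse coordinate.* Gaussian integration by parts gives

$$
P_2=2\,\mathbb Eh(Y)^2+\sigma^2\|V\|^2\,\mathbb E(h^2)''(Y)-2\alpha\sigma^2\,\mathbb E[h''(Y)h(U)].
$$

In the middle term the function is even, so we may take $Y=\alpha\mu+\tau\zeta$ with $\zeta$ standard Gaussian and $\tau^2=\alpha^2+\sigma^2\beta^2\ge\sigma^2\|V\|^2$. For $V\neq0$,

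$$
\mathbb E(h^2)''(Y)=\tau^{-2}\mathbb E[(\zeta^2-1)h(Y)^2]\ge-\tau^{-2}\mathbb Eh(Y)^2 .
$$

For the last term, $h''$ is odd and nonpositive on $[0,\infty)$, and Gaussian convolution preserves this property. So $\alpha h(U)\,\mathbb E[h''(Y)\mid U]\le0$. Together these give

$$
P_2\ge\mathbb Eh(Y)^2\ge c_0^2\sigma^2\beta^2. \tag{9}
$$

*The aligned coordinate.* For $\alpha\ge0$,

$$
P_1(\alpha,0)=2\,\mathbb E\Big[\big(\alpha h(\alpha U)-h(U)\big)\Big(\frac{h(\alpha U)}\alpha+Uh'(\alpha U)\Big)\Big],
$$

where the second factor is $2Uh'(0)$ at $\alpha=0$. As $h$ is odd and $h'>0$, the two factors have the signs of $(\alpha-1)U$ and $U$. So $P_1(\alpha,0)$ has the sign of $\alpha-1$.

*Convergence.* By symmetry, assume $\alpha_0>0$. Here $\mathcal G=\{\pm1\}$, so by (a) the Hessian of $l$ is positive definite on a closed disc of some radius $2\varrho<1$ about $(1,0)$. Fix a compact sublevel set $\mathcal K$ containing $\{\|V\|\le R_0\}$.

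For small $\eta$, the iterates stay in $\mathcal K$, all steps have length at most $\varrho$, and $\eta|P_1|,\eta P_2\le\frac12$ on $\mathcal K$. Moreover, GD contracts the disc toward $(1,0)$. By compactness, there are $c>0$ and $\beta_*\in(0,\varrho]$ such that

$$
\operatorname{sign}(\alpha-1)\,P_1\ge c\quad\text{on }\ \mathcal K\cap\{\alpha\ge0,\ |\alpha-1|\ge\varrho,\ |\beta|\le\beta_*\}.
$$

By (9), $|\beta_k|$ is nonincreasing and is at most $\beta_*$ after $k_1$ steps, with $k_1$ independent of $V_0$. At that time $\alpha_{k_1}\ge2^{-k_1}\alpha_0$.

From then on, each step multiplies $\alpha$ by at least $1+\eta c$ while $\alpha\le1-\varrho$, and by at most $1-\eta c$ while $\alpha\ge1+\varrho$. No step can jump over $[1-\varrho,1+\varrho]$. So the orbit enters the disc within $C_4(1+\log^+(1/\alpha_0))$ steps, and it converges geometrically afterwards. Before it enters the disc, the error is bounded on $\mathcal K$, so the claimed inequality holds for all $k$ once $C$ is large enough. ∎
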